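# The Price of Staying In-Distribution: Sharp Bounds for Lyapunov Density Models of Stationary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model is trusted where its training density is high. The maximal Lyapunov density model (LDM) of Kang et al. records the highest density that an agent can sustain forever from a given state and action, but nothing in its definition prevents that density from being zero. If the data were logged from the system in steady state, how much density must the agent give up in order to stay in-distribution? We answer this question for linear systems with log-concave data in $d$ state-action dimensions. Up to universal constants, the worst-case average loss of log-density over $T$ steps is $\min\{d,\sqrt{d\log(T+1)}\}$, including at $T=\infty$. In particular, the region where the density is at least $e^{-Cd}$ times its maximum contains a control-invariant set holding 99% of the data. No stability, controllability or mixing assumption is needed.

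## 1 Introduction

Learning-based controllers are often restricted to states and actions whose training density $P$ exceeds a threshold. Kang et al. (2022) observed that this restriction is myopic, because a familiar action can commit the system to an unfamiliar future. They replace $E=-\log P$ by the maximal LDM $G$, the largest value of $E$ along the best available trajectory. Their guarantees apply once the agent is in a sublevel set of $G$, and they leave open how large those sets are. In their planar example, the invariant set is most of the high-density region for one dataset and very little of it for another.

One may hope that data logged from a running system are favorable, since each recorded transition leads to another. However, replaying the logging policy does not keep the agent in-distribution. An ergodic policy eventually visits every region of positive probability, however low its density. So *when the data are stationary, how far apart can $G$ and $E$ be?*

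Our main contribution is a sharp answer for linear dynamics and log-concave data. We show that $\mathbb E[G-E]\le Cd$ for a universal constant $C$, and we determine the worst case at every finite horizon up to constants. The gap is zero for Gaussian data and at most of order $\sqrt{d\log d}$ for well-controllable systems. The bound $Cd$ also extends to mixtures of exponentially many stationary behaviors. The proof uses the control input to simulate, in the mean, a Gibbs sampler for the data distribution.

## 2 Related works

Kang et al. (2022) introduce LDMs and analyze the error of learning them. They separate $G$ from $E$ using a nonstationary dataset. Han et al. (2026) use a finite-horizon form of $G-E$ to select imagined rollouts, with a guarantee for rollouts of finite length. Neither work bounds the gap or the mass of the invariant sets. Data-conforming control (Ramadan et al., 2024) matches the closed-loop covariance to that of the data. Our Gaussian case is the classical link between covariances and Lyapunov inequalities, which also underlies that approach.

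Control-invariant sets have a long history (Blanchini, 1999). They can be approximated from samples (Korda, 2020), or built from convex combinations of recorded trajectories (Rosolia and Borrelli, 2017), a principle that we also use. Probabilistic invariant sets (Hewing et al., 2018; Fiacchini and Alamo, 2020) bound the chance of a violation at each time separately. We instead bound the data mass from which a density constraint can be met at all times.

The best bound we know how to read off from existing results combines concentration of information (Bobkov and Madiman, 2011; Fradelizi et al., 2016) with a union bound over time. It is of order $\sqrt{d\log T}+\log T$ and says nothing about $G$. To remove the horizon, we use the slicing theorem of Klartag and Lehec (2025), which builds on Guan (2024). We also borrow the Gaussian Gibbs step of Titsias and Papaspiliopoulos (2018) and Lee et al. (2021), Tweedie's formula (Efron, 2011), and the determinant-doubling argument from linear bandits (Abbasi-Yadkori et al., 2011).

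## 3 Problem Formulation

Consider a deterministic system $s_{t+1}=f(s_t,a_t)$, and write $z=(s,a)\in\mathbb R^d$. A *trajectory* is a sequence $(z_t)$ that obeys the dynamics. Let $P$ be the data density and $Z\sim P$. Put $E=-\log P$, and let $H=\mathbb E E(Z)$ be the entropy. Define
$$G_T(z)=\min_{\text{trajectories with }z_0=z}\ \sup_{0\le t\le T}E(z_t).$$
The maximal LDM is $G=G_\infty$; we do not require it to be continuous. Its sublevel set $\mathcal G_c=\{G\le-\log c\}$ is the largest state-action control-invariant subset of $\mathcal D_c=\{P\ge c\}$.

**Definition 3.1 (Stationary Data).** $P$ is *stationary* if $f(Z)$ has the same law as the state component of $Z$.

For stationary $P$, the policy $a\sim P(\cdot\mid s)$ generates a Markov chain $(Z_t)$ with every $Z_t\sim P$. We call it the *data chain*.

**Assumption 3.2.** The map $f$ is affine, and $P$ is stationary and log-concave.

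The logging policy may be nonlinear. A basic example is the steady state of a controllable linear system under stabilizing linear feedback, with i.i.d. Gaussian, uniform or Laplace exploration noise. We take $P$ upper semicontinuous. Then $E$ is convex with compact sublevel sets, the minimum above is attained, and $G_T$ is lower semicontinuous.

An affine change of coordinates shifts $E$, $G_T$ and $H$ by the same constant. We therefore prove upper bounds in *isotropic coordinates*, where $Z$ has mean $0$ and covariance $I$. Stationarity makes the mean an equilibrium. The dynamics thus become
$$\Pi z_{t+1}=Lz_t,$$
where $\Pi$ and $L$ are linear and $\Pi Z$ has the law of $LZ$. Trajectories form a vector space.

Let $\mathbb B$ be the Euclidean unit ball. The letter $C$ denotes universal constants that may change between occurrences.

**Definition 3.3 (Steerable Set).** In isotropic coordinates, $\mathcal R_\tau$ is the set of initial points of trajectories that remain in $\mathbb B$ and equal $0$ at all times $t\ge\tau$.

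These sets are convex, symmetric and increasing in $\tau$.

## 4 Background on Log-Concave Densities

Linear images and independent sums of log-concave vectors are log-concave. We also need two theorems.

**Theorem 4.1** (Fradelizi et al., 2016, Theorem 4.1). For log-concave $P$ and $0\le\lambda\le\frac12$,
$$\log\mathbb E e^{\lambda(E(Z)-H)}\le d\,(-\lambda-\log(1-\lambda))\le d\lambda^2.$$

**Theorem 4.2** (Klartag and Lehec, 2025). A log-concave density on $\mathbb R^d$ with covariance $V$ is bounded by $e^{Cd}(\det V)^{-1/2}$.

This form combines their equation (6) with Corollary 4.5 of Fradelizi et al. (2016). Appendix A derives the following standard consequences.

**Lemma 4.3.** Let $P$ be isotropic and log-concave.

(a) $E\ge-Cd$, $\ E(0)\le H\le Cd$, and $\mathbb Ee^{E(Z)/2}\le e^{Cd}$.

(b) $\Pr(|Z|>r)\le e^{Cd-r/2}$ for all $r\ge0$.

(c) Every closed convex set of probability at least $0.9$ contains $\frac14\mathbb B$.

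## 5 LDMs of Stationary Data

Our main result gives a threshold that is feasible for most of the data and does not depend on the dynamics. The results of this section are proved in Appendix B.

**Theorem 5.1.** Under Assumption 3.2, for every $\eta\in(0,1)$,
$$P(\mathcal G_c)\ge1-\eta\qquad\text{whenever}\qquad c\le e^{-C(d+\sqrt d\log(1/\eta))}\max P.$$
In particular, $G$ is finite $P$-almost everywhere, and $\mathbb E[G(Z)-E(Z)]\le Cd$.

An exponentially small threshold is unavoidable. For Gaussian data, $\mathcal D_c$ itself needs one in order to hold half of the mass. The next theorem shows that the additional loss caused by the dynamics can also be linear in $d$, and it determines how quickly that loss can appear.

**Theorem 5.2.** Let $d\ge3$ and $1\le T\le\infty$. Let $\Delta(d,T)$ be the supremum of $\mathbb E[G_T(Z)-E(Z)]$ over all $d$-dimensional instances of Assumption 3.2. Then
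$$\frac1C\min\Big\{d,\sqrt{d\log(T+1)}\Big\}\le\Delta(d,T)\le C\min\Big\{d,\sqrt{d\log(T+1)}\Big\}.$$
For $T=\infty$ and $d\ge5$, the lower bound holds even for systems in which every state can be reached from every other in one step.

The lower bound uses a bank of oscillators whose logged actions are more spread out at some phases than at others. The agent cannot prevent the unfavorable phases from eventually aligning. This mechanism needs both non-Gaussian data and very weak control, as we show next.

**Proposition 5.3.** Suppose Assumption 3.2 holds.

(a) If $P$ is elliptically symmetric, for instance Gaussian, then $G=E$.

(b) If $\mathbb B\subseteq\tau\mathcal R_\tau$ for an integer $\tau\ge2$, then $\mathbb E[G(Z)-E(Z)]\le C\sqrt{d\log(d\tau)}$.

Datasets often pool several behaviors, each operating near its own setpoint. Theorem 5.1 covers such multimodal data, and it allows different linear dynamics for each behavior.

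**Corollary 5.4.** Let $f$ be continuous. Let $P$ be a mixture of $J$ stationary log-concave densities, and suppose $f$ is affine on the support of each. Then $\mathbb E[G(Z)-E(Z)]\le Cd+\log J$.

**Example 5.5.** If any one part of Assumption 3.2 is dropped, $G$ can be infinite almost everywhere.

- *Stationarity.* Take $f(s,a)=2s$ with standard Gaussian data.
- *Affine dynamics.* Take standard Gaussian data and $f(s,a)=\Phi^{-1}(2\Phi(s)\bmod1)$, where $\Phi$ is the normal distribution function. This map preserves the Gaussian law and is ergodic, so almost every orbit is unbounded.
- *Log-concavity.* Rotate a standard Gaussian state $s\in\mathbb C$ by an irrational multiple of $\pi$, and let $a$ be uniform on $[0,1/|\mathrm{Re}\,s|]$. Then $P(s,a)\le|\mathrm{Re}\,s|$, which has infimum zero along every orbit.

## 6 Theoretical Analysis

We now describe the construction behind Theorem 5.1. We work in isotropic coordinates under Assumption 3.2, and give the proofs in Appendix C.

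The conditional mean of a random trajectory is a trajectory, and averaging can only help because $E$ is convex. The difficulty is that a weakly controlled mode can remember its initial condition for an arbitrarily long time. We must therefore bound infinitely many conditional means using a limited number of random variables.

### 6.1 Repairing Approximate Trajectories

Stationarity supplies a way to move forward or backward in time without amplifying errors.

**Lemma 6.1.** The matrix $A=\mathbb E[Z_1Z_0^\top]$ satisfies $\|A\|\le1$, $\Pi A=L$ and $LA^\top=\Pi$. Thus $z\to Az$ and $A^\top z\to z$ are valid transitions for every $z$.

We say that a sequence $(m_t)$ has *jumps* $v_j$ at times $t_j\ge1$ if
$$\Pi m_t-Lm_{t-1}=\sum_{j:\,t_j=t}\Pi v_j\qquad(t\ge1).$$
If $w^j$ is a trajectory starting at $v_j$, then
$$m_t-\sum_{j:\,t_j\le t}w^j_{t-t_j}$$
is a trajectory starting at $m_0$. We call $w^j$ a *repair*. A jump in $\alpha\mathcal R_\tau$ has a repair of norm at most $\alpha$ that lasts $\tau$ steps. By Lemma 6.1, any jump $v$ has a repair of norm at most $|v|$, which may last forever.

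Small errors in position can be exchanged for a small loss of probability.

**Lemma 6.2.** Let $\mathcal K=\{E\le u\}$ have probability at least $0.9$. Suppose that, with probability at least $1-\eta$, some trajectory from $Z$ stays in $\mathcal K+\alpha\mathbb B$. Then $\Pr(G(Z)>u)\le\eta+C\alpha d$.

### 6.2 Refreshing the Data Chain

**Definition 6.3 (Refresh).** For $\Sigma\succ0$, a *$\Sigma$-refresh* of a point $z$ first draws an observation $y\sim\mathcal N(z,\Sigma)$. It then replaces $z$ by a sample from the posterior of $P$ given that observation.

A refresh preserves $P$ but violates the dynamics. It blurs the point on the scale $\Sigma^{1/2}$, yet for Lipschitz $E$ it moves the mean only on the scale $\Sigma$. Intuitively, in a direction where the input can move the system by $r\ll1$, we can afford a blur of size $\sqrt r$. That blur hides the subsequent effect of the logging policy in this direction. The next lemma turns this into a bound that holds over a whole interval of time.

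**Lemma 6.4.** Let $Y=Z_0+\xi$, where $\xi\sim\mathcal N(0,\Sigma)$ is independent of the data chain. Put $\iota=\frac12\log\det(I+\Sigma^{-1})$. There is a function $\psi\ge0$, depending only on $P$ and $\Sigma$, such that $\mathbb Ee^{\psi(Y)/16}\le e^{Cd}$ and
$$\mathbb E[E(Z_t)\mid Y]\le Cd+\log\frac{\det(\Sigma+(d+\iota)^2Q)}{\det\Sigma}+\psi(Y)$$
for every $t\ge0$ and $Q\succ0$ with $\mathcal R_t\subseteq Q^{1/2}\mathbb B$.

### 6.3 Choosing the Time Scales

The sets $\mathcal R_\tau$ may keep growing over arbitrarily long times. Nevertheless, only a few time scales matter, and at most of them the determinant ratio in Lemma 6.4 can be kept small.

**Lemma 6.5.** There is a universal constant $C_1\ge6$ with the following property. For an integer $N\ge2$, put $\delta=N^{-6d}$ and $K=\lceil C_1d^2\log N\rceil$. There are symmetric matrices $M_0\preceq M_1\preceq\cdots$, taking at most $K$ distinct values, such that:

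(a) $\delta K^{-1/2}I\preceq M_i\preceq I$ and $K^{-1/2}\mathcal R_{N^i}\subseteq M_i\mathbb B\subseteq\mathcal R_{N^i}+\delta\mathbb B$.

(b) With $S_i=(M_i^2+N^{-2}M_{i+1}^2)^{1/2}$, all but at most $3\sqrt d$ indices $i$ satisfy
$$\log\frac{\det(S_i+M_{i+1}^2)}{\det S_i}\le d\log4+\sqrt d\log N.$$

We run $N$ copies of the data chain, refresh them at staggered times with covariances proportional to $S_i$, and average their conditional means. Averaging divides each jump by $N$, while staggering keeps the repairs from accumulating.

**Proposition 6.6.** If $E$ is $\Lambda$-Lipschitz on $\mathbb R^d$ and $\Lambda\ge d$, then
$$\log\mathbb Ee^{G(Z)/16}\le C\big(d+\sqrt d\log\Lambda\big).$$

Because the dependence on $\Lambda$ is logarithmic, a slight smoothing of $P$ then gives Theorem 5.1.

## 7 Discussion and Future Work

For stationary log-concave data from a linear system, staying in-distribution forever costs at most a constant number of nats per dimension on average, and this order is attained. A loss of that size requires an exponentially long horizon and exponentially weak control.

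Our results concern the exact LDM of the population density, and we have not optimized the constants. We do not know whether the factor $\sqrt d$ in the tail term of Theorem 5.1 is necessary. It would also be useful to identify conditions on nonlinear dynamics, beyond those of Corollary 5.4, that exclude the failure in Example 5.5.

## A Appendix to Section 4

**Proof of Lemma 4.3.** Theorem 4.2 gives $E\ge-Cd$. Jensen's inequality gives $E(0)\le H$, and Gaussian maximality of entropy gives $H\le\frac d2\log(2\pi e)$. Theorem 4.1 with $\lambda=\frac12$ completes (a).

A log-concave scalar $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>r)\le e^{1-r}$ (Lovász and Vempala, 2007, Section 5). Part (b) follows by a union bound over a $\frac12$-net of the sphere with at most $5^d$ points.

For (c), a closed convex set that misses a point of $\frac14\mathbb B$ lies in a half-space $\{\langle\theta,z\rangle\le\frac14\}$ with $|\theta|=1$. This half-space has probability at most $1-\frac1e+\frac14<0.9$. ∎

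## B Appendix to Section 5

This appendix uses the results of Section 6, which are proved independently in Appendix C.

### B.1 Proof of Theorem 5.1

Fix $\eta\le0.1$. Put $\epsilon=(\eta/d)^4$ and $\rho=\sqrt{1-\epsilon^2}$.

*Smoothing.* Let $U$ be independent of $Z$, with the isotropic log-concave density $q(x)\propto e^{-\sqrt{d+1}\,|x|}$. Stationarity of $P$ gives $LL^\top=\Pi\Pi^\top$. The characteristic function of $U$ is radial, so $LU$ and $\Pi U$ have the same law.

Hence $Z'=\rho Z+\epsilon U$ has an isotropic, log-concave, stationary density
$$P'(z)=\int P(x)\,\epsilon^{-d}q\Big(\frac{z-\rho x}\epsilon\Big)\,dx.\tag{1}$$
The function $E'=-\log P'$ is $(2d/\epsilon)$-Lipschitz. Let $G'$ be the corresponding maximal LDM, and set
$$u=C_2\big(d+\sqrt d\log(1/\eta)\big),\qquad\mathcal K=\{E\le2u\}.$$
For a large universal $C_2$, Proposition 6.6 and Markov's inequality give $\Pr(G'(Z')>u)\le\eta$. Lemma 4.3(a) gives $P(\mathcal K)\ge0.9$ and $0\in\mathcal K$.

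*Comparing level sets.* Suppose $E'(z)\le u$. The points $x\notin\mathcal K$ contribute at most $e^{-2u}\rho^{-d}\le e^{-u}/2$ to (1). Since $\rho\mathcal K\subseteq\mathcal K$ and $q(0)\le e^{Cd}$, the other points contribute at most $\epsilon^{-d}e^{Cd-\operatorname{dist}(z,\mathcal K)/\epsilon}$. Therefore
$$\operatorname{dist}(z,\mathcal K)\le\epsilon\big(u+Cd+d\log(1/\epsilon)\big)\le Cd\sqrt\epsilon\le C\eta/d.$$

*Returning to $Z$.* We have $\mathbb E|Z-Z'|\le2\epsilon\sqrt d$, so $|Z-Z'|\le2\eta/d$ with probability at least $1-\eta$. Add $A^t(Z-Z')$ to a trajectory attaining $G'(Z')$. With probability at least $1-2\eta$, the result is a trajectory from $Z$ that stays within $C\eta/d$ of $\mathcal K$. Lemma 6.2 gives
$$\Pr(G(Z)>2u)\le C\eta.$$

Rescaling $\eta$ by a constant and using $\min E\ge-Cd$ proves the first claim for all $\eta\in(0,1)$. Integrating the tail gives $\mathbb EG(Z)\le\min E+Cd\le H+Cd$. ∎

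### B.2 Proof of Theorem 5.2

*Upper bound.* If $\log(T+1)>d$, use $G_T\le G$ and Theorem 5.1. Otherwise, apply Theorem 4.1 with $\lambda=\frac12\sqrt{\log(T+1)/d}$:
$$\mathbb EG_T(Z)\le\mathbb E\max_{t\le T}E(Z_t)\le H+\lambda d+\frac{\log(T+1)}\lambda=H+\tfrac52\sqrt{d\log(T+1)}.$$

*Lower bound.* Let $k=\lfloor d/3\rfloor$. The state is $x\in\mathbb C^k$, the action is $a\in\mathbb R^k$, and the dynamics are $x_n\mapsto e^{\mathrm i\omega_n}x_n$. Any remaining dimensions are independent uniform actions with no effect. The pairs $(x_n,a_n)$ are independent, with density proportional to
$$\frac{e^{-|x_n|^2/2}}{2+\mathrm{Re}\,x_n}\qquad\text{on }\{|x_n|\le1,\ 0\le a_n\le2+\mathrm{Re}\,x_n\}.$$
Each $x_n$ has a rotation-invariant law, so $P$ is stationary. On its convex support,
$$E=\text{const}+\sum_n\big(\tfrac12|x_n|^2+g(x_n)\big),\qquad g(x)=\log(2+\mathrm{Re}\,x).$$
This function is convex because $\nabla^2g\succeq-I$ on the unit disc. The quadratic terms are conserved along trajectories.

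Let $\ell=\min\{k,\lfloor\log_2(T+1)\rfloor\}$. Divide the oscillators into groups $j=0,\dots,\ell-1$, each of size at least $k/(2\ell)$. Give group $j$ the frequency $\pi2^{-j}$. At the time $t=\sum_{j<\ell}\beta_j2^j\le T$, with $\beta_j\in\{0,1\}$, group $j$ has rotated by
$$\pi\beta_j+\pi\sum_{j'<j}\beta_{j'}2^{j'-j}\pmod{2\pi}.$$

Choose the bits in increasing order, with $\beta_j$ maximizing the sum of $g$ over group $j$. The earlier bits depend only on earlier groups. The rotation they induce therefore leaves the law of group $j$ unchanged. Consequently, the expected increase in this group's sum is
$$\frac12\,\mathbb E\Big|\sum_{n\in\text{group }j}\big(g(x_n)-g(-x_n)\big)\Big|\ge\frac1C\sqrt{k/\ell}.$$
The last step is Khintchine's inequality, since the summands are i.i.d. and symmetric with a fixed nondegenerate law.

Every trajectory from $x$ passes through the chosen configuration. Summing over the groups gives $\mathbb E[G_T-E]\ge\sqrt{k\ell}/C$, as required.

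*A fully actuated instance.* Let $k=\lfloor d/5\rfloor$, $\lambda\in(0,\frac12]$ and $\epsilon=\lambda2^{-k}$. Use the frequencies above with $\ell=k$. Give each oscillator an additional input $b_n\in\mathbb C$, with dynamics
$$x_n\mapsto e^{\mathrm i\omega_n}(x_n\cos\epsilon+b_n\sin\epsilon).$$
Every state is now reachable in one step. Let the triples $(x_n,b_n,a_n)$ be independent, with density proportional to
$$\frac{e^{-2\lambda^2(|x_n|^2+|b_n|^2)}}{1+\lambda\,\mathrm{Re}\,x_n}\qquad\text{on }\{|x_n|^2+|b_n|^2\le1,\ 0\le a_n\le1+\lambda\,\mathrm{Re}\,x_n\}.$$
The data are stationary because $(x_n,b_n)$ is spherically symmetric. They are log-concave because $g_\lambda(x)=\log(1+\lambda\,\mathrm{Re}\,x)$ has Hessian at least $-4\lambda^2I$ on the disc.

Under pure rotation, the choice of bits above increases each $g_\lambda(x_n)$ in expectation by
$$\tfrac12\,\mathbb E|g_\lambda(x_n)-g_\lambda(-x_n)|\ge\lambda\,\mathbb E|\mathrm{Re}\,x_n|\ge\lambda/C.$$
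Along any trajectory in the support, $x_n$ stays within $2\epsilon\cdot2^k=2\lambda$ of its pure rotation up to time $2^k$. This changes $g_\lambda(x_n)$ by at most $4\lambda^2$. Each quadratic term can decrease by at most $2\lambda^2$. Thus
$$\mathbb E[G-E]\ge k(\lambda/C-6\lambda^2),$$
and a small universal $\lambda$ finishes the proof. ∎

### B.3 Proof of Proposition 5.3

(a) In isotropic coordinates, $E$ is a nondecreasing function of $|z|$. Lemma 6.1 gives $E(A^tz)\le E(z)$ for all $t$.

(b) Fix $\eta\le0.1$, and put
$$N=\lceil(d\tau/\eta)^4\rceil,\qquad\ell=\log(N\tau/\eta),\qquad u=H+2\sqrt{d\ell}+2\ell.$$
Theorem 4.1 gives $\Pr(E(Z)>u)\le e^{-\ell}$. Together with Lemma 4.3(b), this shows that the following hold with probability at least $1-2\eta$:

- $E(Z_t)\le u$ for all $t<N\tau$.
- $|Z_{\nu\tau}|\le b:=C(d+\log N)$ for $\nu=1,\dots,N$.

On this event, $m_t=\frac1N\sum_{\nu=1}^NZ_t\mathbf 1\{t<\nu\tau\}$ stays in the convex set $\{E\le u\}$, which contains $0$. It starts at $Z_0$ and has jumps $-Z_{\nu\tau}/N\in(b\tau/N)\mathcal R_\tau$ at the times $\nu\tau$. The repairs do not overlap, and their norms are at most $b\tau/N\le C\eta/d$.

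Lemma 6.2 gives $\Pr(G(Z)>u)\le C\eta$. Integrating the tail yields
$$\mathbb EG(Z)\le H+C\sqrt{d\log(d\tau)}+C\log(d\tau).$$
This proves the claim if $\log(d\tau)\le d$. Otherwise, Theorem 5.1 does. ∎

### B.4 Proof of Corollary 5.4

Write $P=\sum_jw_jP_j$. Let $E_j,H_j,G_j$ correspond to $P_j$ and the affine map that agrees with $f$ on its support. A trajectory of this affine map with finite $E_j$ stays in the support, so it is also a trajectory of $f$. Since $E\le E_j+\log(1/w_j)$, we get $G\le G_j+\log(1/w_j)$. Theorem 5.1 and concavity of entropy now give
$$\mathbb EG(Z)\le\sum_jw_j\big(H_j+Cd+\log(1/w_j)\big)\le H+Cd+\log J.\qquad∎$$

## C Appendix to Section 6

### C.1 Proofs of Lemmas 6.1 and 6.2

**Proof of Lemma 6.1.** Cauchy–Schwarz and isotropy give $\|A\|\le1$. Since $\Pi Z_1=LZ_0$, we have $\Pi A=\mathbb E[LZ_0Z_0^\top]=L$ and $LA^\top=\mathbb E[\Pi Z_1Z_1^\top]=\Pi$. ∎

**Proof of Lemma 6.2.** Put $\beta=4\alpha$ and $\mathcal G=\{G\le u\}$. Lemma 4.3(c) gives $\mathcal K+\alpha\mathbb B\subseteq(1+\beta)\mathcal K$. Dividing the trajectory by $1+\beta$ shows that $P((1+\beta)\mathcal G)\ge1-\eta$.

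By log-concavity and Lemma 4.3(a),
$$P((1+\beta)x)\le P(x)\big(P(x)/P(0)\big)^\beta\le e^{C\beta d}P(x).$$
Integrating over $\mathcal G$ gives $1-\eta\le(1+\beta)^de^{C\beta d}P(\mathcal G)$. Hence $P(\mathcal G)\ge1-\eta-C\alpha d$. ∎

### C.2 Proof of Lemma 6.4

Put $B=(A^\top)^t$, and write $\|x\|_V^2=x^\top V^{-1}x$.

*Step 1: steerability bounds the spread of a trajectory.* Let $(X_n)_{0\le n\le t}$ be any random trajectory with $\mathbb E|X_n|^2\le b^2/4$ for all $n$. We claim that $W=X_0-BX_t$ satisfies
$$\mathbb E[WW^\top]\preceq b^2Q.\tag{2}$$

For a scalar random variable $\varphi$ with $\mathbb E\varphi^2\le1$, consider
$$w_n=\mathbb E\big[\varphi\,(X_n-(A^\top)^{t-n}X_t)\big].$$
By Lemma 6.1, this is a trajectory with $|w_n|\le b$ and $w_t=0$. Extending it by zeros shows that $\mathbb E[\varphi W]\in b\mathcal R_t$. Therefore $\mathbb E[\varphi\langle\theta,W\rangle]\le b|Q^{1/2}\theta|$ for every $\theta$. Taking the supremum over $\varphi$ proves (2).

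*Step 2: conditioning on the observation.* Let $p$ be the density of $Y$, and let $\mathbb E_y$ denote expectation given $Y=y$. Define
$$\phi(y)=-\log p(y)-\tfrac12\log\det(2\pi(I+\Sigma)),\qquad\chi(y)=\mathbb E_y\|\xi\|_\Sigma^2,\qquad\psi=4\phi_++\chi/2.$$
Applying Lemma 4.3(a) to $(I+\Sigma)^{-1/2}Y$ gives $\mathbb Ee^{\phi_+(Y)/2}\le e^{Cd}$. Jensen's inequality gives $\mathbb Ee^{\chi(Y)/16}\le(8/7)^{d/2}$. By Cauchy–Schwarz, $\mathbb Ee^{\psi(Y)/16}\le e^{Cd}$.

Fix $y$. The conditional law of the whole chain has a density with respect to its unconditional law, and this density is at most
$$\det(2\pi\Sigma)^{-1/2}/p(y)=e^{\iota+\phi(y)}.\tag{3}$$
By Lemma 4.3(b), it follows that $\mathbb E_y|Z_n|^2\le b^2/4$ for every $n$, where
$$b=C(d+\iota+\phi_+(y))\ge2\sqrt d.$$

Set $\Gamma=\Sigma+b^2Q$. We have $y-BZ_t=\xi+(Z_0-BZ_t)$. Applying (2) under the conditional law gives
$$\mathbb E_y\|y-BZ_t\|_\Gamma^2\le2\chi(y)+2d.\tag{4}$$
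Under the unconditional law, $\mathbb E|Z_n|^2=d\le b^2/4$. There (2) gives $I\preceq2BB^\top+2b^2Q$, and hence
$$BB^\top+\Gamma\succeq\tfrac12(I+\Sigma).\tag{5}$$

*Step 3: a volume estimate.* Let $q$ be the density of $BZ+\zeta$, where $\zeta\sim\mathcal N(0,\Gamma)$ is independent of $Z$. It is log-concave with covariance $BB^\top+\Gamma$. Log-concavity of $P$ gives $P(z)^{1/2}\le P(0)^{-1/2}P(z/2)$. Substituting $z=2x$, we obtain
$$\int P(z)^{1/2}e^{-\frac18\|y-Bz\|_\Gamma^2}\,dz\le\frac{2^d\det(2\pi\Gamma)^{1/2}}{P(0)^{1/2}}\,q(y/2)\le e^{Cd}\Big(\frac{\det\Gamma}{\det(I+\Sigma)}\Big)^{1/2}.\tag{6}$$
The last inequality uses Lemma 4.3(a), Theorem 4.2 and (5).

*Step 4: conclusion.* Jensen's inequality, (3) and (6) give
$$\begin{aligned}
\mathbb E_y\Big[\tfrac12E(Z_t)-\tfrac18\|y-BZ_t\|_\Gamma^2\Big]
&\le\iota+\phi(y)+Cd+\tfrac12\log\frac{\det\Gamma}{\det(I+\Sigma)}\\
&=\phi(y)+Cd+\tfrac12\log\frac{\det\Gamma}{\det\Sigma}.
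\end{aligned}$$
Also $\Gamma\preceq C(1+\phi_+(y)/d)^2\,(\Sigma+(d+\iota)^2Q)$, so
$$\log\det\Gamma\le Cd+2\phi_+(y)+\log\det(\Sigma+(d+\iota)^2Q).$$
Combining these two bounds with (4) proves the lemma. ∎

### C.3 Proof of Lemma 6.5

(a) Start with $Q=\delta^2I$ and process $i=0,1,\dots$ in order. While some $v\in\mathcal R_{N^i}$ has $v^\top Q^{-1}v>1$, replace $Q$ by $Q+vv^\top$. Let $Q_i$ be the matrix obtained when no such $v$ remains.

Each update at least doubles the determinant, and $|v|\le1$. After $k$ updates in total,
$$2^k\delta^{2d}\le\det Q\le(1+k)^d.$$
This forces $1+k\le K$ when $C_1$ is large enough. Thus the $Q_i$ take at most $K$ values and satisfy $\delta^2I\preceq Q_i\preceq KI$.

By construction, $\mathcal R_{N^i}\subseteq Q_i^{1/2}\mathbb B$. Conversely, $Q_i=\delta^2I+\sum_jv_jv_j^\top$ for fewer than $K$ vectors $v_j\in\mathcal R_{N^i}$. Therefore
$$Q_i^{1/2}\mathbb B=\Big\{\delta x+\sum_j\alpha_jv_j:\ |x|^2+\sum_j\alpha_j^2\le1\Big\}\subseteq\delta\mathbb B+\sqrt K\,\mathcal R_{N^i}.$$
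Take $M_i=(Q_i/K)^{1/2}$. These matrices are nondecreasing because the square root is operator monotone.

(b) Put $\kappa=N^{-2}$, $S=S_i$ and $M=M_{i+1}$. Operator monotonicity gives $S\succeq M_i$. Since $S^2\succeq\kappa M^2$, we have $\kappa MS^{-2}M\preceq I$. The scalar inequality $x^{-1}\le(x+\kappa)^{-1}+\kappa x^{-2}$, applied to $S$, now gives
$$MS^{-1}M\preceq M(M_i+\kappa I)^{-1}M+I.$$
Using $M^2\preceq M$ and $M_i\preceq M$, we obtain
$$\frac{\det(S+M^2)}{\det S}=\det(I+MS^{-1}M)\le2^d\,\frac{\det(M_i+\kappa I+M^2)}{\det(M_i+\kappa I)}\le4^d\,\frac{\det(M_{i+1}+\kappa I)}{\det(M_i+\kappa I)}.$$

The sequence $\log\det(M_i+\kappa I)$ is nondecreasing. Its total increase is at most $d\log(1+N^2)\le3d\log N$. So at most $3\sqrt d$ of its increments exceed $\sqrt d\log N$. ∎

### C.4 Proof of Proposition 6.6

*Step 1: parameters.* Take $N=\lceil C_3\Lambda^{20}\rceil$, and let $\delta,K,M_i,S_i$ be as in Lemma 6.5. Since $K^4\le C\Lambda^8\sqrt N$, a large universal $C_3$ ensures
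$$4\Lambda^2K^4\le N.\tag{7}$$
Set $\Sigma_i=K^3S_i$. Then $\Sigma_i\succeq\delta I$, so the corresponding quantity $\iota_i$ in Lemma 6.4 satisfies
$$d+\iota_i\le d+4d^2\log N\le K.\tag{8}$$

*Step 2: the schedule.* Call an index *good* if it satisfies the inequality in Lemma 6.5(b). Put $h_0=0$. For $r=1,2,\dots$, let $i_r$ be the smallest good index with $i_r\ge h_{r-1}$, and let
$$h_r=\sup\{h:M_h=M_{i_r+1}\}\ge i_r+1.$$
Stop when $h_r=\infty$. The matrices $M_{i_r+1}$ are distinct, so there are at most $K$ such *stages*. Moreover, $i_r\le h_{r-1}+3\sqrt d$.

For $\nu=1,\dots,N$, let $X^\nu$ start at $Z$ and follow the data chain, with the following modification. In stage $r$, a $\Sigma_{i_r}$-refresh is applied upon arrival at each time
$$\nu N^{i_r}+jN^{h_r}<\nu N^{i_{r+1}},\qquad j=0,1,\dots.$$
The last stage has just one refresh, at time $\nu N^{i_r}$. At a refresh time, $X_t^\nu$ denotes the point after the refresh. Both kinds of step preserve $P$, so every observation has the same law as $Y$ in Lemma 6.4.

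The schedule has four properties.

1. Each copy makes at most $N^{3\sqrt d+1}$ refreshes per stage. Since $K\le N$, the total number $J$ of refreshes is at most $N^{3\sqrt d+3}\le1/\delta$.
2. Each copy is first refreshed at a time between $1$ and $N^{3\sqrt d+1}$.
3. If the latest refresh of a copy belongs to stage $r$, it occurred fewer than $N^{h_r}$ steps ago.
4. Across all copies, the refreshes of stage $r$ occur at distinct multiples of $N^{i_r}$. This holds because $1\le\nu\le N$ and $h_r\ge i_r+1$.

Define
$$m_t=\frac1N\sum_{\nu=1}^N\mathbb E[X_t^\nu\mid Z],\qquad\text{so that }m_0=Z.$$

*Step 3: the average has high density.* Suppose the latest refresh of copy $\nu$ at or before time $t$ belongs to stage $r$ and has observation $Y$. Given $(Z,Y)$, the path since that refresh has the law of the data chain conditioned on $Y$.

For every $t'<N^{h_r}$, Lemma 6.5(a) and the definition of $h_r$ give $\mathcal R_{t'}\subseteq\sqrt KM_{i_r+1}\mathbb B$. By property 3, Lemma 6.4 therefore applies with $Q=KM_{i_r+1}^2$. By (8),
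$$\Sigma_{i_r}+(d+\iota_{i_r})^2Q\preceq K^3(S_{i_r}+M_{i_r+1}^2).$$
Since $i_r$ is good,
$$\mathbb E[E(X_t^\nu)\mid Z]\le Cd+\sqrt d\log N+\mathbb E[\psi(Y)\mid Z].$$
The right side depends on the refresh but not on $t$.

Let $\mathcal V$ consist of the variables $\mathbb E[\psi(Y)\mid Z]$, one for each refresh, together with the variables $\mathbb E[E(X_t^\nu)\mid Z]$ for the times before each copy's first refresh. Properties 1 and 2 give $|\mathcal V|\le2N^{3\sqrt d+3}$. By Jensen's inequality and Lemmas 4.3(a) and 6.4, every $V\in\mathcal V$ has $\mathbb Ee^{V/16}\le e^{Cd}$. Convexity of $E$ gives, almost surely,
$$\sup_tE(m_t)\le Cd+\sqrt d\log N+\max_{V\in\mathcal V}V.\tag{9}$$

*Step 4: the average is close to a trajectory.* The density of an observation is $p(y)=\mathbb EP(y-\xi)$, so $\log p$ is $\Lambda$-Lipschitz. Differentiating the Gaussian kernel gives Tweedie's formula: the posterior mean given $y$ is $y+\Sigma\nabla\log p(y)$. Hence the mean displacement of a $\Sigma$-refresh, conditional on everything before it, lies in the convex set $\Lambda\Sigma\mathbb B$.

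Thus $(m_t)$ has one jump for each refresh. We have $S_i\mathbb B\subseteq M_i\mathbb B+N^{-1}M_{i+1}\mathbb B$. By Lemma 6.5(a), a jump of stage $r$, with $i=i_r$, lies in
$$\frac{\Lambda K^3}NS_i\mathbb B\subseteq\alpha\big(\mathcal R_{N^i}+N^{-1}\mathcal R_{N^{i+1}}+2\delta\mathbb B\big),\qquad\alpha=\frac{\Lambda K^3}N.$$
Repair the three parts separately.

- The first repair has norm at most $\alpha$ and lasts $N^i$ steps. By property 4, at most one from each stage is active at any time.
- The second has norm at most $\alpha/N$ and lasts $N^{i+1}$ steps. At most $N$ from each stage are active at any time.
- The third has norm at most $2\delta\alpha$. There are $J\le1/\delta$ of these in total.

By (7), the sum of all repairs has norm at most $\alpha(2K+2)\le1/\Lambda$ at every time. So some trajectory from $Z$ stays within $1/\Lambda$ of $(m_t)$, and
$$G(Z)\le1+\sup_tE(m_t).$$

Finally, combine this with (9) and use $e^{\max V/16}\le\sum_{V\in\mathcal V}e^{V/16}$. We obtain
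$$\log\mathbb Ee^{G(Z)/16}\le C\big(d+\sqrt d\log N\big)\le C\big(d+\sqrt d\log\Lambda\big).\qquad∎$$
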